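# Sharp asymptotics for local least-squares regression with edge-preserving regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimates of Mrázek et al. [13], which combine localization and regularization, for a least-squares data term and Gaussian noise. The penalty may be any concave nondecreasing function of the squared differences, for instance a total variation, Huber, Perona-Malik, Mumford-Shah or Potts penalty with arbitrary weights. The estimate is a global minimizer. We prove lower bounds for the mean-squared error at smooth signals which hold for all these penalties at once and are attained by quadratic ones.

For curves and nearest-neighbour penalties, we find the exact asymptotic constant at every $C^2$ signal with flat ends and finitely many critical points, all of them extrema. For $d\le3$ variables, at least $d$ channels and penalties of any range, we find the exact minimax constant over a second-order Sobolev ball. If the data term is not localized, this second result requires either nearest-neighbour penalties on curves or the limit of high contrast. Under these conditions, regularization alone needs 1.32, 2.25 and 6.11 times as many observations as the Epanechnikov kernel estimate for $d=1,2,3$. For $d\ge4$ and at least $d$ channels, it has a slower rate.

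## 1 Introduction

Let $G$ be the grid of the $N=n^d$ points of $[0,1]^d$ with coordinates $(j-\frac12)/n$, $j=1,\dots,n$. We observe

$$f_x=\mu(x)+\sigma\xi_x,\quad x\in G,\tag{1}$$

where $\mu$ has values in $\mathbb R^m$, $\sigma>0$ is fixed, and the $\xi_x$ are independent standard normal vectors. Curves correspond to $d=m=1$, and colour images to $d=2$, $m=3$. Mrázek et al. [13] unify local smoothing and regularization methods by means of one target function. With a least-squares data term, it is of the form

$$Q(u)=\frac1N\sum_{x,y\in G}H_{xy}|u_x-f_y|^2+\Psi\big((|D_eu|^2)_{e\in\Gamma}\big).\tag{2}$$

Here, the $H_{xy}$ are kernel weights with bandwidth $h$, $\Gamma$ is a set of pairs $e=(x,y)$ of grid points, and $D_eu=u_y-u_x$. For $\Psi=0$, the minimizer is the kernel estimate $Hf$. For $h=0$, $H$ is the identity, and we speak of *pure regularization*.

Franke et al. [6] analysed (2) for curves and linear $\Psi$, i.e. for a quadratic penalty. In their regime, the minimizer behaves like a kernel estimate with an additional bias. The framework is, however, designed for nonquadratic penalties, and its members have mainly been compared by experiments [15]. This leaves two basic questions. Can a nonquadratic penalty smooth better than a quadratic one? Can a suitable penalty replace localization?

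We consider all $\Psi$ which are concave and nondecreasing, the usual structural condition for edge preservation [7]. Examples are weighted sums of $\sqrt s$ (total variation), Huber's function, $\log(1+s)$ (Perona-Malik), $\min(s,1)$ (Mumford-Shah) or $1_{s>0}$ (Potts), where $s=|D_eu|^2$. Isotropic total variation also qualifies. So does the minimum of finitely many such penalties, which describes joint minimization over weights or graphs. The function $Q$ need not be convex, and $\Psi$ may depend on $N$, $\sigma$ and even $\mu$.

For bandwidths $h=O(N^{-1/(d+4)})$, we answer both questions negatively in the following settings.

- **Individual curves** (Theorem 2.1). We find the exact smallest error of nearest-neighbour penalties at each $C^2$ curve with flat ends and finitely many critical points, all of them extrema. Quadratic penalties attain it. If the curve is monotone and $nh\to\infty$, then $\Gamma$ may be arbitrary.
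- **Minimax risk** (Theorems 2.2 and 3.1). For $d\le3$ and $m\ge d$, a quadratic penalty is asymptotically minimax among all penalties over a second-order Sobolev ball. The best choice of kernel and penalty is the Epanechnikov kernel without regularization, and pure regularization loses an explicit factor. For $h=0$, the constant is exact for nearest-neighbour penalties on curves, and otherwise in the limit of high contrast.
- **Rates** (Theorem 3.2). For $m\ge d$, pure regularization loses a logarithmic factor if $d=4$ and a power of $N$ if $d\ge5$. For nearest-neighbour penalties, the latter holds for scalar data too.

These are statements about smooth signals. They do not contradict the advantage of nonlinear methods at jumps [12, 16]. We do not determine the minimax constant for grey-value images ($d=2$, $m=1$).

Rates have been derived for particular penalties, such as total variation [10, 12, 19] and the Potts penalty [3], and for particular nonlinear filters [1, 2]. For quadratic graph penalties, the upper bounds of Green et al. [8] also deteriorate from dimension four on. Quadratic regularization is compared with kernel smoothing by Silverman [17] and, for varying weights, by Wang et al. [18]; our Lemma 2 is of this known type. Pinsker's theorem [14] covers all estimates, but it has a smaller constant and says nothing about a single signal. To our knowledge, lower bounds with exact constants for the whole class of edge-preserving penalties are new.

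The proof uses four known tools: the half-quadratic majorization of Geman and Reynolds [7], the convex potential of a nonconvex proximal map [9], the Gaussian variance bound of Cacoullos [4], and plane waves as trial functions, as in Kröger [11]. The obstacle is that the weights of the majorization depend on the noise and may be arbitrarily large, so ordinary plane waves have uncontrolled energy. We use *waves in the values of the estimate* instead. Their energy is bounded in terms of the bias, whatever the penalty is.

## 2 Asymptotic risk

For real or complex arrays on $G$, we write $\langle y,w\rangle=\frac1N\sum_xy_x\cdot\bar w_x$, $\|y\|^2=\langle y,y\rangle$ and $\|y\|_1=\frac1N\sum_x|y_x|$. Functions are identified with their restrictions to $G$, and $y^i$ is the $i$-th channel of $y$. We set

$$\delta=N^{-1/(d+4)},\qquad \operatorname{var}u=\mathrm E\|u-\mathrm Eu\|^2,\qquad r^2=\operatorname{mse}u=\|\mathrm Eu-\mu\|^2+\operatorname{var}u.$$

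Throughout the paper, we assume

**(A1)** a) $K$ is a continuous probability density on $\mathbb R^d$ with compact support, invariant under permutations and sign changes of the coordinates.

b) Either $h=0$ for all $n$, or $nh\to\infty$. Moreover, $h/\delta\to\kappa\in[0,\infty)$.

c) $(Hy)_x=\sum_{j\in\mathbb Z^d}p_j\,y_{x+j/n}$, where $y$ is extended by reflection at the faces of the cube. The $p_j$ sum to 1 and are proportional to $K(j/(nh))$. For $h=0$, $p_0=1$.

**(A2)** $\Psi:[0,\infty)^\Gamma\to\mathbb R$ is nonrandom, concave, lower semicontinuous and nondecreasing in each argument. The estimate $u=u(f)$ is a Borel measurable global minimizer of (2).

The matrix $H$ is symmetric and doubly stochastic. The quantity $\theta^2=\frac1N\sum_{x,y}H_{xy}^2$ equals 1 if $h=0$ and tends to 0 if $nh\to\infty$. Let $\hat K(\omega)=\int K(x)\cos(\omega\cdot x)dx$, $V_K=\int x_1^2K(x)dx$ and $\beta=\kappa^2V_K/2$. By Riemann approximation,

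$$\sum_jp_j\cos\frac{\omega\cdot j}{n\delta}\to\hat K(\kappa\omega),\qquad \frac12\sum_jp_j\frac{j_1^2}{n^2}=\delta^2(\beta+o(1)),\tag{3}$$

the first locally uniformly in $\omega$. For $d\le3$, we define

$$\mathcal V(a)=\frac1{(2\pi)^d}\int\frac{\hat K(\kappa\omega)^2}{(1+a|\omega|^2)^2}\,d\omega .$$

This is a continuous nonincreasing map from $[0,\infty)$ to $(0,\infty]$, finite for $a>0$. For $\kappa=0$, we have $\mathcal V(a)=c_da^{-d/2}$ with $c_1=\frac14$, $c_2=\frac1{4\pi}$, $c_3=\frac1{8\pi}$.

We first attach a random quadratic form to the estimate. Let $R(u)$ denote the penalty in (2). The vector $s=(|D_eu|^2)_{e\in\Gamma}$ lies in the relative interior of the face $\{s'\ge0:\ s'_e=0\text{ if }s_e=0\}$. The restriction of $\Psi$ to this face therefore has a supergradient $(\gamma_e)$ at $s$. We take the one of smallest norm, which is measurable and, by monotonicity, nonnegative. Put

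$$\mathcal E(y,w)=\sum_{e\in\Gamma}\gamma_e\,D_ey\cdot D_e\bar w,\qquad\mathcal E(y)=\mathcal E(y,y).$$

We call an array $y$ *admissible* if $D_ey=0$ for all $e\in\Gamma$ with $D_eu=0$. For real admissible $y$ and all $t\in\mathbb R$, the squared differences of $u+ty$ stay in the face, and so

$$R(u+ty)\le R(u)+2t\,\mathcal E(u,y)+t^2\mathcal E(y).\tag{4}$$

**Proposition 1** *i) $\mathcal E(u,y)=\langle Hf-u,y\rangle$ for every real admissible $y$.*

*ii) Let $w_1,w_2,\dots$ be nonrandom orthonormal complex arrays, and let $y_1,y_2,\dots$ be bounded admissible random arrays. Then, with $0/0=0$,*

$$\operatorname{var}u\ \ge\ \frac{\sigma^2}N\sum_l\left(\frac{(\mathrm E\operatorname{Re}\langle Hw_l,y_l\rangle)^2}{\|Hw_l\|\ \mathrm E\{\|y_l\|^2+\mathcal E(y_l)\}}\right)^2 .\tag{5}$$

**Proof:** Up to a term not involving $u$, $Q(u)=\|u-Hf\|^2+R(u)$. We get i) from $Q(u+ty)\ge Q(u)$ and (4), letting $t\to0$ from both sides.

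For ii), note that $Q(u)\le Q(0)$ implies $\|u\|\le2\|f\|$. Hence, $U(v)=\mathrm E\,u(v+\sigma\xi)$ is a smooth function of $v$, with Jacobian matrix $J=\sigma^{-1}\mathrm E\,u\xi^T$ at $\mu$. Bessel's inequality for the coordinates of $\xi$ gives

$$\operatorname{var}u\ge\frac{\sigma^2}N\operatorname{tr}(J^TJ)\ge\frac{\sigma^2}N\sum_l\|Jw_l\|^2.\tag{6}$$

The function $P(z)=\max_v\{2\langle z,v\rangle-\|v\|^2-R(v)\}$ is convex and grows at most quadratically. For $z=Hf$, the maximum is attained at $u$, so $2u$ is a subgradient. For real $w$, the convex function $p(t)=\mathrm EP(Hf+tHw)$ thus has the subgradient $2\langle U(\mu+tw),Hw\rangle$ at $t$. As this is smooth in $t$, it equals $p'(t)$, and $p''(0)=2\langle Jw,Hw\rangle$.

For real admissible $y$, we insert $v=u+ty$ into the maximum. By (4) and i),

$$P(Hf+tHw)\ge P(Hf)+2t\langle u,Hw\rangle+t^2\{2\langle Hw,y\rangle-\|y\|^2-\mathcal E(y)\}.$$

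We may assume $\mathrm E\,\mathcal E(y)<\infty$. Taking expectations and letting $t\to0$, we get

$$\operatorname{Re}\langle Jw,Hw\rangle\ge\mathrm E\{2\operatorname{Re}\langle Hw,y\rangle-\|y\|^2-\mathcal E(y)\}.$$

This extends to complex $w,y$ by adding the inequalities for the real and imaginary parts. We replace $y$ by its best nonrandom real multiple, bound the left-hand side by $\|Jw\|\,\|Hw\|$, and use (6). ∎

Next, we construct admissible arrays which approximate the coordinate functions and have small energy. We assume

**(A3)** $m\ge d$, $\mu^i(x)=\mu_i(x_i)$ with $\mu_i\in C^1[0,1]$ for $i\le d$, and $\mu^i=0$ for $i>d$. Moreover, one of the following holds:

a) each $\mu_i$ is strictly monotone;

b) $d=1$, and $\Gamma$ contains only pairs of nearest neighbours.

**Lemma 1** *Assume (A3). Let $B=B_1\times\dots\times B_d\subset(0,1)^d$ be a closed box with $\mu_i'\ne0$ on $B_i$. Let $\pi_i(x)$ be the point of $B_i$ nearest to $x_i$, and let $\tau_i=\tau_i(x_i)$ be a primitive of $1_{B_i}/\mu_i'$. For large $n$, there are admissible real scalar arrays $X_1,\dots,X_d$ with*

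$$\mathrm E\|X_i-\pi_i\|_1\le Cr,\qquad \mathrm E\,\mathcal E(X_i)\le\langle H\mu^i-\mathrm Eu^i,\tau_i\rangle+C(hr+r^{3/2})+\sigma\rho_i .\tag{7}$$

*Here, $\rho_i=\theta r\max_{B_i}(\mu_i')^{-2}$ in case a), and $\rho_i=CN^{-1/2}$ in case b). The constant $C$ does not depend on $n$, $\Gamma$ or $\Psi$.*

**Proof:** Fix $i$. For $s\in\mathbb R$, let $T(s)$ be the point of $B_i$ at which $\mu_i$ is closest to $s$, and let $F=\tau_i\circ T$. Both functions are bounded and Lipschitz continuous, and $F'=(T')^2$ almost everywhere. By the Cauchy-Schwarz inequality,

$$\{T(s)-T(s')\}^2\le(s-s')\{F(s)-F(s')\}.\tag{8}$$

We take $X_i=T(\tilde u)$, where $\tilde u$ is a scalar array with the following two properties:

$$D_e\tilde u\text{ lies between }0\text{ and }D_eu^i\text{ for all }e\in\Gamma,\qquad \|T(\tilde u)-\pi_i\|_1\le C\|u-\mu\|_1.\tag{9}$$

In case a), $\tilde u=u^i$ satisfies (9), because $T(\mu^i)=\pi_i$.

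In case b), we omit the index $i=1$. By symmetry, suppose $\mu'>0$ on an interval $B'$ containing $B$ in its interior. Let $z_1<\dots<z_q$ be the grid points in $B'$. For a level $s\in\mu(B)$, let $j(s)$ be the smallest $j\in\{0,\dots,q\}$ which minimizes the size of the symmetric difference of $\{z_{j+1},\dots,z_q\}$ and $\{z_l:\ u_{z_l}>s\}$. Let $\Lambda$ be the set of levels with $0<j(s)<q$, and put

$$\tilde u_x=\min_B\mu+\int_\Lambda1\{x>z_{j(s)}\}\,ds .$$

This array is nondecreasing. For $s\in\Lambda$, optimality of $j=j(s)$ forces $u_{z_j}\le s<u_{z_{j+1}}$. This proves the first part of (9).

Let $N\eta(s)$ be the number of grid points at which exactly one of $u_x,\mu(x)$ exceeds $s$, so that $\int\eta(s)ds\le\|u-\mu\|_1$. The set $\{z_l:\ \mu(z_l)>s\}$ competes in the minimization, so the optimal set differs from it in at most $2N\eta(s)$ points. If $s\in\mu(B)\setminus\Lambda$, these include all grid points of one component of $B'\setminus B$, and hence $\eta(s)\ge c>0$. Integrating over $s$ gives $\|\tilde u-\mu\circ\pi\|_1\le C\|u-\mu\|_1$, and the second part of (9) follows.

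In both cases, $X_i$ and $F(\tilde u)$ are admissible. By (8) and (9), $(D_eX_i)^2\le D_eu^i\,D_eF(\tilde u)$. We apply Proposition 1 i) to $F(\tilde u)$, placed in channel $i$. With $\Delta=F(\tilde u)-\tau_i$, we get

$$\mathrm E\,\mathcal E(X_i)\le\langle H\mu^i-\mathrm Eu^i,\tau_i\rangle+\mathrm E\langle H\mu^i-u^i,\Delta\rangle+\sigma\,\mathrm E\langle H\xi^i,\Delta\rangle .$$

The array $\Delta=\tau_i(X_i)-\tau_i(\pi_i)$ is bounded, and $\mathrm E\|\Delta\|_1\le Cr$. As $|H\mu-\mu|\le Ch$ pointwise, the second term is at most $C(hr+r^{3/2})$.

It remains to bound the last term. In case a), we use $|\Delta|\le\max_{B_i}(\mu_i')^{-2}|u^i-\mu^i|$ and the Cauchy-Schwarz inequality. In case b), $\Delta$ is the difference of two bounded monotone arrays, so $H\Delta$ has bounded supremum and total variation. Summation by parts and Doob's inequality give $\mathrm E|\langle\xi^i,H\Delta\rangle|\le CN^{-1/2}$. ∎

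Plane waves in these coordinates yield a variance bound with the exact constant.

**Proposition 2** *Let $d\le3$. Consider finitely many closed boxes $B\subset(0,1)^d$ with disjoint interiors. Suppose that for each of them there are admissible real scalar arrays $X_1,\dots,X_d$ and a number $a_B$ with*

$$\mathrm E\|X_i-\pi_i\|_1=o(\delta),\qquad\limsup\ \delta^{-2}\sum_{i=1}^d\mathrm E\,\mathcal E(X_i)\le d\,|B|\,a_B .$$

*Then, $\liminf\delta^{-4}\operatorname{var}u\ge m\sigma^2\sum_B|B|\,\mathcal V(a_B)$.*

**Proof:** We pass to a subsequence which realizes the lower limit and along which, for each box, the matrix $\delta^{-2}|B|^{-1}\mathrm E\,\mathcal E(X_i,X_j)$ converges. Its limit $A$ is positive semidefinite with $\operatorname{tr}A\le d\,a_B$.

We make the boxes half-open. The grid points of $B$ form an $n_1\times\dots\times n_d$ array with $n_i/n\to|B_i|$. Let $\omega_i=2\pi\delta k_in/n_i$ with integers $-n_i/2<k_i\le n_i/2$. Fix a Lipschitz function $0\le\chi\le1$ supported in the interior of $B$, with mean $\bar\chi$ over $B$. In each of the $m$ channels, we use

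$$w=\Big(\frac N{n_1\cdots n_d}\Big)^{1/2}1_B(x)\,e^{\mathrm i\omega\cdot x/\delta},\qquad y=|B|^{-1/2}\chi(X)\,e^{\mathrm i\omega\cdot X/\delta},\tag{10}$$

where $X=(X_1,\dots,X_d)$. The arrays $w$ belonging to different boxes, channels or frequencies are orthonormal, and the arrays $y$ are admissible.

The following estimates are uniform for $|\omega|\le\Omega$. Replacing $X$ by $(\pi_1,\dots,\pi_d)$ turns $y$ into $y^0=|B|^{-1/2}\chi(x)e^{\mathrm i\omega\cdot x/\delta}$. By assumption, $\mathrm E\|y-y^0\|_1\to0$. Outside a layer of width $O(h)$ around the boundary of $B$, (3) gives $Hw=(\hat K(\kappa\omega)+o(1))w$. As all these arrays are bounded,

$$\|Hw\|=|\hat K(\kappa\omega)|+o(1),\quad\mathrm E\operatorname{Re}\langle Hw,y\rangle=\bar\chi\hat K(\kappa\omega)+o(1),\quad\mathrm E\|y\|^2\le1+o(1).$$

Moreover, $|D_ey|\le|B|^{-1/2}\{|\omega\cdot D_eX|/\delta+C|D_eX|\}$, so $\mathrm E\,\mathcal E(y)\le\omega^TA\omega+o(1)$.

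The cells of the frequency lattice have volume $(2\pi\delta)^d/|B|$ asymptotically, and $N^{-1}\delta^{-d}=\delta^4$. After division by $\delta^4$, the box therefore contributes to (5) at least

$$\bar\chi^4\,\frac{m\sigma^2|B|}{(2\pi)^d}\int_{|\omega|\le\Omega}\frac{\hat K(\kappa\omega)^2}{(1+\omega^TA\omega)^2}\,d\omega+o(1).$$

We let $\Omega\to\infty$ and $\bar\chi\to1$. Permutations and sign changes of the coordinates of $\omega$ leave $\hat K$ unchanged, and the average of $\omega^TA\omega$ over them is $|\omega|^2\operatorname{tr}A/d\le a_B|\omega|^2$. Jensen's inequality completes the proof. ∎

For the upper bounds, we use the quadratic penalties

$$\Psi_a(s)=\frac{\delta^2n^2}N\sum_ea(x_e)\,s_e ,$$

where $e$ runs once through the pairs of nearest neighbours and $x_e$ is the midpoint of $e$. Let $\varphi_k\propto\prod_i\cos(\pi k_ix_i)$, $k\in\mathbb N_0^d$, be the orthonormal cosine basis, and let

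$$\mathcal W(M)=\Big\{\mu=\sum_k\alpha_k\varphi_k:\ \alpha_k\in\mathbb R^m,\ \sum_k|\pi k|^4|\alpha_k|^2\le M^2\Big\}.$$

This is the second-order Sobolev ball with reflecting boundary conditions. For $d=m=1$, we also define

$$\mathcal R(a)=\int_0^1\Big[\big(\{(a+\beta)\mu'\}'(x)\big)^2+\sigma^2\,\mathcal V(a(x))\Big]dx .$$

**Lemma 2** *Let $\Psi=\Psi_a$.*

*i) Let $d=m=1$, $\mu\in C^2[0,1]$ and $\mu'(0)=\mu'(1)=0$. If $a>0$ is smooth and constant near 0 and 1, then $\limsup\delta^{-4}\operatorname{mse}u\le\mathcal R(a)$.*

*ii) Let $d\le3$, and let $a\ge0$ be constant. Then,*

$$\limsup\ \delta^{-4}\sup_{\mu\in\mathcal W(M)}\operatorname{mse}u\le(a+\beta)^2M^2+m\sigma^2\mathcal V(a).$$

**Proof:** We have $u=SHf$ with $S=(1+\delta^2L)^{-1}$, where $L\ge0$ is the finite-difference version of $-\operatorname{div}(a\nabla\,\cdot\,)$ with reflecting boundary conditions. The $\varphi_k$ with $\max_ik_i<n$ are an orthonormal basis on $G$. They are eigenvectors of $H$, with eigenvalues $H_k=\sum_jp_j\cos(\pi k\cdot j/n)$. For $a=1$, they are eigenvectors of $L$, with eigenvalues

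$$\lambda_k=\sum_i4n^2\sin^2\frac{\pi k_i}{2n}\in[4|k|^2,|\pi k|^2].$$

i) The reflected extension of $\mu$ is $C^2$. By (3) and Taylor's formula,

$$H\mu-(1+\delta^2L)\mu=\delta^2\{(a+\beta)\mu'\}'+o(\delta^2)$$

uniformly. Applying $S$, which has norm at most 1, bounds the bias.

The variance equals $\frac{\sigma^2}N\sum_kH_k^2\|S\varphi_k\|^2$. Let $\omega=\pi k\delta$ range in a compact subset of $(0,\infty)$. Then, $(1+\delta^2L)\{\varphi_k/(1+a\omega^2)\}=\varphi_k+o(1)$ uniformly, and so

$$\|S\varphi_k\|^2=\int_0^1(1+a(x)\omega^2)^{-2}dx+o(1).$$

For all $k$, we have $\|S\varphi_k\|^2\le\langle\varphi_k,S\varphi_k\rangle\le(1+4\delta^2k^2\min a)^{-1}$. By dominated convergence, $\delta^{-4}\operatorname{var}u\to\sigma^2\int\mathcal V(a(x))dx$.

ii) The variance equals $\frac{m\sigma^2}N\sum_kH_k^2(1+a\delta^2\lambda_k)^{-2}$. For $a>0$, this is $\delta^4(m\sigma^2\mathcal V(a)+o(1))$ by dominated convergence. For $a=0<\kappa$, the same follows from $\theta^2\sim(nh)^{-d}\int K^2$ and Plancherel's theorem. For $a=\kappa=0$, there is nothing to prove.

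By (3) and $1-\cos t\le t^2/2$, we have uniformly in $k$

$$\Big|1-\frac{H_k}{1+a\delta^2\lambda_k}\Big|\le a\delta^2\lambda_k+1-H_k\le\delta^2(a+\beta+o(1))|\pi k|^2 .$$

This bounds the bias due to the modes with $\max_ik_i<n$. On $G$, each other mode $\varphi_j$ vanishes or is a bounded multiple of the basis vector $\varphi_k$ with $j_i\equiv\pm k_i$ modulo $2n$. For given $k$, these $j$ satisfy $\sum|j|^{-4}=O(n^{-4})$, as $d\le3$. By the Cauchy-Schwarz inequality, the other modes together have norm $O(n^{-2})=o(\delta^2)$ on $G$. ∎

We now come to the main results. The first gives the best error that any penalty can achieve at a given curve.

**Theorem 2.1** *Let $d=m=1$, $\mu\in C^2[0,1]$ and $\mu'(0)=\mu'(1)=0$. Suppose that $\mu'$ has finitely many zeros in $(0,1)$ and changes sign at each of them. Then,*

$$\lim_{N\to\infty}N^{4/5}\inf_{\Psi}\operatorname{mse}u=\inf\{\mathcal R(a):\ a\in C^\infty[0,1],\ a>0\}>0,$$

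*where $\Psi$ ranges over any one of the following classes:*

*i) the quadratic penalties $\Psi_a$;*

*ii) all nearest-neighbour penalties satisfying (A2);*

*iii) all penalties satisfying (A2), with arbitrary $\Gamma$, provided that $\mu$ is monotone and $nh\to\infty$.*

**Proof:** a) We begin with an approximation. Let $Z\in H^1(0,1)$ vanish at all zeros of $\mu'$, and let $a_0=Z/\mu'\ge0$ elsewhere. We claim that there are smooth positive functions $a$, constant near 0 and 1, with $\mathcal R(a)\le\mathcal R(a_0)+o(1)$.

Take smooth cutoffs $0\le\chi_l\le1$ which vanish near the zeros of $\mu'$, equal 1 at distance more than $1/l$ from them, and satisfy $|\chi_l'|\le Cl$. Then, $\chi_lZ\to Z$ in $H^1$. For fixed $\eta>0$, dominated convergence gives $\mathcal R(\chi_la_0+\eta)\to\mathcal R(a_0+\eta)$. As $\mathcal V$ is nonincreasing, $\limsup_{\eta\to0}\mathcal R(a_0+\eta)\le\mathcal R(a_0)$. Mollifying $\chi_la_0\in H^1$ proves the claim.

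The claim applies in particular to every smooth $a_0>0$. Hence, Lemma 2 i) gives the upper bound for all three classes.

b) For the lower bound, take penalties from class ii) or iii) and a subsequence along which $\delta^{-4}r^2$ has a finite limit. We regard $\delta^{-2}(\mathrm Eu-\mu)$ as a step function and may assume that it converges weakly in $L^2$ to some $b$. Proposition 1 i) with $y=1$ gives $\int b=0$. Therefore,

$$Z(x)=\int_0^xb(t)dt-\beta\mu'(x)$$

belongs to $H^1$ and vanishes at 0 and 1.

Let $B$ be a closed interval on which $\mu'\neq0$. The remainder terms in (7) are $o(\delta^2)$, since $N^{-1/2}=\delta^{5/2}$ in class ii) and $\theta\to0$ in class iii). As $H\mu-\mu=\delta^2\beta\mu''+o(\delta^2)$, Lemma 1 yields

$$0\le\limsup\ \delta^{-2}\,\mathrm E\,\mathcal E(X_1)\le\int_0^1(\beta\mu''-b)\tau_1=-\int_0^1Z'\tau_1=\int_B\frac Z{\mu'}.$$

So, $a_0=Z/\mu'$ is continuous and nonnegative on $\{\mu'\ne0\}$, and $Z$ vanishes wherever $\mu'$ changes sign.

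We apply Proposition 2 with $a_B=|B|^{-1}\int_Ba_0$ to finer and finer families of intervals exhausting $\{\mu'\ne0\}$. By Fatou's lemma and weak lower semicontinuity of the norm,

$$\lim\delta^{-4}r^2\ge\int_0^1b^2+\sigma^2\int_0^1\mathcal V(a_0)=\mathcal R(a_0).$$

By a), this is at least the asserted infimum.

c) For smooth $a>0$ and $b=\{(a+\beta)\mu'\}'$, we have $|(a+\beta)\mu'|\le\|b\|_{L^2}$. Hence, $a\le C\|b\|_{L^2}$ on a fixed interval, and $\mathcal R(a)\ge\|b\|_{L^2}^2+c\,\mathcal V(C\|b\|_{L^2})$ is bounded away from 0. ∎

For constant $a$, the bias in $\mathcal R(a)$ corresponds to $(h^2V_K/2+a\delta^2)\mu''$, which has the form found in [6]. The theorem shows that no penalty of these classes can reduce the variance at a lower cost in bias than a weighted quadratic one.

For the minimax result, we need a least favourable signal. Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. Then,

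$$I(0)=I(1)=0,\qquad I'=-\Phi^{-1},\qquad(\Phi^{-1})'=1/I,\qquad\int_0^1(\Phi^{-1})^2=1 .$$

Let $\mu^*$ be the signal of the form (A3) with $\mu_i(t)=Md^{-1/2}\int_0^tI$. It belongs to $\mathcal W(M)$.

**Theorem 2.2** *Let $d\le3$, $m\ge d$, $M>0$ and*

$$C^*=\min_{a\ge0}\{(a+\beta)^2M^2+m\sigma^2\mathcal V(a)\}.$$

*i) A quadratic nearest-neighbour penalty achieves $\limsup\delta^{-4}\sup_{\mathcal W(M)}\operatorname{mse}u\le C^*$.*

*ii) Suppose that $nh\to\infty$, or that $d=1$ and $\Gamma$ contains only pairs of nearest neighbours. Then, every sequence of penalties satisfying (A2) has $\liminf\delta^{-4}\operatorname{mse}u\ge C^*$ at the signal $\mu^*$.*

*iii) For $h=0$ and arbitrary $\Gamma$, the bound in ii) holds with $(1-\epsilon)C^*$ in place of $C^*$. Here, $\epsilon<1$ depends only on $d$ and $\sigma/M$, and $\epsilon\to0$ for $\sigma/M\to0$.*

**Proof:** i) follows from Lemma 2 ii).

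For the lower bounds, we may assume along a subsequence that $\delta^{-2}r\to t<\infty$ and $\delta^{-2}\|\mathrm Eu-\mu\|\to b\le t$. We apply Lemma 1 with $B=[\eta,1-\eta]^d$ and $\tau_i=M^{-1}d^{1/2}\,\Phi^{-1}(\pi_i)$. As $\|\tau_i\|\le d^{1/2}/M+o(1)$, the Cauchy-Schwarz inequality gives

$$\sum_{i=1}^d\langle\mu^i-\mathrm Eu^i,\tau_i\rangle\le\delta^2\{d\,b/M+o(1)\}.$$

Since $\mu_i'\tau_i'=1_{B_i}$, we get from (3)

$$\langle\mu^i-H\mu^i,\tau_i\rangle=\frac1{2N}\sum_{x,y}H_{xy}\{\mu_i(y_i)-\mu_i(x_i)\}\{\tau_i(y_i)-\tau_i(x_i)\}=\delta^2\{\beta(1-2\eta)+o(1)\}.$$

Finally, $\sigma\rho_i=\delta^2\{\zeta t/M+o(1)\}$, where $\zeta=0$ in case ii) and $\zeta=d\sigma/(MI(\eta)^2)$ in case iii). Proposition 2 yields

$$t^2\ge b^2+m\sigma^2(1-2\eta)^d\,\mathcal V(a_\eta),\qquad a_\eta=\frac{(b+\zeta t)/M-\beta(1-2\eta)}{(1-2\eta)^d}\ge0 .\tag{11}$$

In case ii), we let $\eta\to0$. Then, $a_\eta\to a=b/M-\beta\ge0$, and $t^2\ge(a+\beta)^2M^2+m\sigma^2\mathcal V(a)\ge C^*$.

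In case iii), we have $\beta=0$ and $\mathcal V(a)=c_da^{-d/2}$. As $(b+\zeta t)^2\le b^2+(2\zeta+\zeta^2)t^2$, (11) implies

$$(1+\zeta)^2t^2\ge(1-2\eta)^{d+d^2/2}\,C^*.$$

For $\sigma/M\to0$, we let $\eta\to0$ so slowly that $\zeta\to0$. ∎

## 3 Applications

We now compare localization and regularization. Let $K_E\propto(1-|x|^2)_+$ be the radial Epanechnikov kernel. It has $V_{K_E}=1/(d+4)$, and $\int K_E^2=\frac35,\frac4{3\pi},\frac{15}{14\pi}$ for $d=1,2,3$. Put

$$e_d=(V_{K_E}/2)^{d/2}\int K_E^2,\qquad C_E=\min_{b>0}\{b^2M^2+m\sigma^2e_d\,b^{-d/2}\}.$$

**Theorem 3.1** *Let $d\le3$ and $m\ge d$, and let $C^*$ be the constant of Theorem 2.2.*

*i) For all $K$ and $\kappa$, we have $C^*\ge C_E$. For $K=K_E$ and a suitable $\kappa>0$, equality holds and is attained with $\Psi=0$.*

*ii) For $\kappa=0$, we have $C^*=(c_d/e_d)^{4/(d+4)}\,C_E$, where*

$$\frac{c_1}{e_1}=\frac{5\sqrt{10}}{12}\approx1.32,\qquad\frac{c_2}{e_2}=\frac94,\qquad\frac{c_3}{e_3}=\frac{49\sqrt{14}}{30}\approx6.11 .$$

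**Proof:** i) Let $a+\beta>0$. Then, $\hat K(\kappa\omega)/(1+a|\omega|^2)$ is the characteristic function of a density $q$ with $\int|x|^2q=2d(a+\beta)$ and $\int q^2=\mathcal V(a)$. We use the classical optimality argument for the kernel of Epanechnikov [5]. Let $q_0=(c-c'|x|^2)_+$ be the rescaled version of $K_E$ with the same second moment. Then,

$$\int qq_0\ge\int q\,(c-c'|x|^2)=\int q_0^2 .$$

By the Cauchy-Schwarz inequality, $\mathcal V(a)\ge\int q_0^2=e_d(a+\beta)^{-d/2}$. Equality holds for $K=K_E$ and $a=0$, and we choose $\kappa$ such that $\beta$ is the minimizer in $C_E$.

ii) By scaling, $\min_b\{b^2M^2+\gamma b^{-d/2}\}$ is proportional to $\gamma^{4/(d+4)}$. ∎

As the error is proportional to $N^{-4/(d+4)}$, the numbers $c_d/e_d$ are ratios of sample sizes. For curves, pure nearest-neighbour regularization needs about 32% more observations than the kernel estimate to reach the same worst-case error, even with the best penalty. For colour images, in the limit of high contrast, pure regularization of any range needs at least $9/4$ times as many pixels. In higher dimensions, no constant factor suffices.

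**Theorem 3.2** *Let $h=0$, and let $\mu_1,\dots,\mu_d\in C^2[0,1]$ be strictly monotone with $\mu_i'(0)=\mu_i'(1)=0$.*

*i) Let $m\ge d$, and let $\mu$ be as in (A3). The infimum of $\operatorname{mse}u$ over all $\Gamma$ and all penalties satisfying (A2) is of exact order*

$$N^{-4/(d+4)}\ \text{ for }d\le3,\qquad\Big(\frac{\log N}N\Big)^{1/2}\ \text{ for }d=4,\qquad N^{-2/d}\ \text{ for }d\ge5 .$$

*ii) Let $m=1$, $d\ge5$ and $\mu(x)=\sum_i\mu_i(x_i)$. The infimum over all nearest-neighbour penalties satisfying (A2) is of exact order $N^{-2/d}$.*

For the same signals, the kernel estimate with $h=\delta$ has error $O(N^{-4/(d+4)})$ in every dimension.

**Proof:** a) For the upper bounds, we use $\Psi_a$ with a constant $a=a_N$ and write $\alpha=a\delta^2$. As in Lemma 2, the bias is $O(\alpha)$, and the variance is at most

$$\frac CN\Big(1+\alpha^{-2}\sum_{0<\max_ik_i<n}|k|^{-4}\Big).$$

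The sum is $O(\log n)$ for $d=4$ and $O(n^{d-4})$ for $d\ge5$. Optimizing $\alpha$ gives the stated orders. For $d\le3$, we use Lemma 2 ii).

b) For the lower bound in i), we may assume that $r$ is small. Fix a box $B$ as in Lemma 1. Then, $\mathrm E\|X_i-\pi_i\|_1\le Cr$ and $\mathrm E\,\mathcal E(X_i)\le Cr$. We use the arrays (10) with a fixed $\chi\ne0$, and note that $|\omega|/\delta\le C|k|$. The estimates in the proof of Proposition 2 give

$$\mathrm E\|y-y^0\|_1\le C(1+|k|)r,\qquad\mathrm E\{\|y\|^2+\mathcal E(y)\}\le C(1+r|k|^2).$$

For $|k|\le c\min(n,1/r)$, it follows that $\mathrm E\operatorname{Re}\langle w,y\rangle\ge\bar\chi/2$. By (5),

$$r^2\ge\frac{c'}N\sum_{|k|\le c\min(n,1/r)}\frac1{(1+r|k|^2)^2}.\tag{12}$$

If $r\le1/n$, then (12) shows that $r(1+rn^2)$ is bounded away from 0. Hence, $r\ge c''/n$ in any case, which is the assertion for $d\ge5$. It also shows that the sum in (12) extends up to a constant multiple of $1/r$.

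For $d\le3$, the terms with $|k|\le r^{-1/2}$ now give $r^2\ge cN^{-1}r^{-d/2}$. For $d=4$, the remaining terms give $r^2\ge cN^{-1}r^{-2}\log(1/r)$. These inequalities imply the other two bounds.

c) For ii), choose a box in the open cube such that $|D_e\mu|\ge3c/n$ for all nearest-neighbour pairs which meet it. Call a grid point $x$ of the box good if $|\xi_x|\ge1$ and if $|u-\mu|\le c/n$ at $x$ and its neighbours. We may assume that $rn$ is below a small constant. By Chebyshev's inequality, the expected number of good points is then at least $c'N$.

At a good point, $|D_eu|\ge c/n$ for all pairs $e$ containing $x$, so the indicator of $x$ is admissible. For large $n$, Proposition 1 i) gives

$$\frac\sigma{2N}\le\frac{|f_x-u_x|}N\le\sum_{e\ni x}\gamma_e|D_eu|\le\frac nc\sum_{e\ni x}\gamma_e|D_eu|^2 .$$

Summing over the good points, we get $\mathrm E\,\mathcal E(u)\ge c''/n$. On the other hand, Proposition 1 i) with $y=u$ gives $\mathrm E\,\mathcal E(u)=\mathrm E\langle f-u,u\rangle\le(\sigma+\|\mu\|)r$. Hence, $rn$ is bounded away from 0. ∎

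The restriction on $\Gamma$ in part ii) cannot be dropped. For scalar data, a sufficiently strong quadratic penalty may tie together all points with the same value of $\lfloor N^{1/3}\mu(x)\rfloor$. The estimate then averages over $O(N^{1/3})$ level sets and has error $O(N^{-2/3})$ at this particular signal, in every dimension.
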